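\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corol}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}

\renewcommand{\paragraph}[1]{\smallskip\noindent{\bf #1}~}
\newcommand{\eps}{\epsilon}
\newcommand{\RT}{\mathfrak{T}}
\newcommand{\Twyn}{T_{\mathsf{Wyn}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bi}{\mathbf{i}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\SD}{SD}
\DeclareMathOperator{\Disc}{Disc}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{The Limits of Tension Bounds for Correlated Inputs}
\author{Claude}
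\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Prabhakaran and Prabhakaran \cite{PP14b} bounded information complexity from
below by the distance that the ``tension region'' of the inputs moves when the
output is appended to them. For independent inputs, they showed that this bound
is $\Omega(L)$ for computing a boolean function of discrepancy $2^{-L}$ with
constant advantage. We study how far this extends to correlated inputs $X,Y$.
For every fixed advantage strictly between $0$ and $\frac12$, we show that a
constraint $I(X;Y)\le k$ guarantees a bound linear in $L$ if and only if
$k\le 2^{-\Omega(L)}$. Once $k$ exceeds a constant depending on the advantage,
the least possible value of the tension bound is $\Theta((\log L)/k)$, up to an
additive constant. Thus a constant amount of correlation can weaken the bound
exponentially, and $O(\log L)$ bits can reduce it to a constant, while the
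information complexity remains $\Omega(L)$.

Our examples apply to the bound given by the entire 3-dimensional tension
region. So does the matching $(\log L)/k$ lower-bound, which is false for the
simpler bound based on Wyner's common information. We obtain it by turning a
small tension bound for a one-bit output into a communication protocol.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Discrepancy is one of the basic tools for proving lower-bounds in Yao's model
of communication \cite{Yao79}. Braverman and Weinstein \cite{BW12} showed that
it also bounds information complexity: under any input distribution, computing
a boolean function of discrepancy $2^{-L}$ with constant advantage reveals
$\Omega(L)$ bits. Prabhakaran and Prabhakaran \cite{PP14b} proposed a different
route to such results, through a measure of correlation called \emph{tension}.
Their tension bound is valid for all input distributions. However, they could
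relate it to discrepancy only for independent inputs, and they left open how to
make use of all three dimensions of the tension region.

In this work we measure how the connection between tension and discrepancy
degrades with the mutual information between the inputs. We find the amount of
mutual information at which the linear bound breaks down, and we find the order
of what survives once the mutual information exceeds a constant. The second
result relies on the third dimension of the region.

\paragraph{What is the Tension Bound?}
The tension region $\RT(X;Y)\subseteq\mathbb{R}_+^3$ records a trade-off over
auxiliary random variables $Q$. Its first two coordinates, $I(X;Q|Y)$ and
$I(Y;Q|X)$, measure what $Q$ tells each party about the other's input. The
third, $I(X;Y|Q)$, is the dependence that $Q$ leaves unexplained. When both
parties learn an output $Z$, the region becomes $\RT(XZ;YZ)$. The \emph{tension
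bound} $\tau_{XY}(Z)$ is the least $r_1+r_2$ such that shifting the old region
by $(r_1,r_2,0)$, with $r_1,r_2\ge0$, puts it inside the new one. Theorem~1 of
\cite{PP14b} and the proof of its Corollary~2 give
\begin{equation}
\label{eq:pp}
IC_{XY}(Z)\;\ge\;\tau_{XY}(Z)\;\ge\;\Twyn(XZ;YZ)-\Twyn(X;Y).
\end{equation}
Here $IC$ is internal information complexity, and $\Twyn$ is Wyner's common
information \cite{Wyn75} minus mutual information. We call the last expression
the \emph{Wyner gap}.

\subsection{Overview of Results and Techniques}

Call $(X,Y,f,Z)$ an \emph{$(\eps,L,k)$-instance} if $f$ is a boolean function,
$Z$ is a bit jointly distributed with $(X,Y)$, and
\[
\Pr[Z=f(X,Y)]\ge\tfrac12+\eps,\qquad \Disc_{XY}(f)\le2^{-L},\qquad I(X;Y)\le k.
\]
Let $\tau^*_\eps(L,k)$ be the infimum of $\tau_{XY}(Z)$ over these instances.
It is the strongest conclusion that any theorem bounding tension by discrepancy
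can have, for inputs with at most $k$ bits of mutual information. Theorem~5 of
\cite{PP14b} gives $\tau^*_\eps(L,0)=\Omega(L)$ for fixed $\eps$, and the
inner-product function shows that $\tau^*_\eps(L,k)=O(L)$ for all $k$.

We have two main results. In both, $\eps\in(0,\frac12)$ is fixed and the
implied constants may depend on it.
\begin{enumerate}
\item For all $L\ge2$ and all $k$ above a constant $k_0(\eps)$, we have
$1+\tau^*_\eps(L,k)=\Theta\big(1+\frac{\log L}{k}\big)$
(Corollary~\ref{cor:main}).
\item As $L\to\infty$, we have $\tau^*_\eps(L,k(L))=\Omega(L)$ if and only if
$k(L)\le2^{-\Omega(L)}$ (Corollary~\ref{cor:threshold}).
\end{enumerate}
Our bounds on $1+\tau^*_\eps(L,k)$ are collected below.
\begin{center}
\begin{tabular}{lll}
\toprule
Mutual information & Lower-bound & Upper-bound\\
\midrule
$k\le2^{-\Omega(L)}$ & $\Omega(L)$ & $O(L)$\\
$2^{-L}\le k\le\min\{\frac14,\frac12-\eps\}$ & $\Omega(\log L+\log(1/k))$ &
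 $O(\sqrt{L\log(1/k)})$\\
$k\ge k_0(\eps)$ & $\Omega(1+(\log L)/k)$ & $O(1+(\log L)/k)$\\
\bottomrule
\end{tabular}
\end{center}
A few comments on the scope of these results are in order.
\begin{itemize}
\item The exponential loss occurs for \emph{every} constant $k>0$, provided the
advantage is a small enough constant depending on $k$
(Theorem~\ref{thm:sparse}(b)).
\item To bound the complexity of $f$ at a given error, one must bound
$\tau_{XY}(Z)$ for every $Z$ with that error. A single $Z$ with a small tension
bound therefore limits the method for $f$ under that input distribution.
\item In our examples $Z$ is allowed a small error, and $f$ is obtained by a
probabilistic argument. We prove no matching upper-bounds for zero error.
\end{itemize}
We do not close the gap in the middle row of the table, and leave it as an open
problem.

\subsubsection*{From Tension to Protocols}
For correlated inputs, a small tension bound says only that two regions are
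close to each other. Both may be far from the origin, so it need not provide a
cheap $Q$ that makes the inputs independent. Instead, we compare the two regions
along a supporting plane whose slope depends on $\tau=\tau_{XY}(Z)$. This gives
a $Q$ that determines $Z$ and nearly minimizes a linear functional over
$\RT(X;Y)$. A near-minimizer is almost a fixed point of the Arimoto--Blahut
iteration for that functional. Hence its conditional distribution is close to
one that factors, up to normalization, into a function of $x$ and a function of
$y$. The parties can sample from such a distribution by rejection. The result
is a protocol that approximates the bit $Z$ to constant accuracy with
$2^{O((\tau+2)(k+1))}$ bits, and discrepancy bounds its length from below.

\subsubsection*{Small Discrepancy without Tension}
Give the parties long random strings, and force them to agree in one random
position. This creates little mutual information, and the position is hard to
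find. Yet its name and its symbol are short, and given them the strings are
independent. So any label attached to the position has a small tension bound.

The discrepancy of the label is not yet small enough, since the rectangle that
fixes one position is biased. We cancel the bias by occasionally planting many
positions, with probabilities given by an interpolation formula. This leads to
the bound $O(\log L)$. To gain the factor $k$, we attach a label of $\Theta(k)$
bits to a \emph{pair} of planted positions, reveal a random prefix of it to both
parties, and ask for the next bit. The tension regions telescope, so the total
displacement is divided among the bits.

For nearly independent inputs, we plant a solution of a linear system instead.
A random system of the right shape over a large field nearly always has exactly
one solution already. Planting one therefore hardly changes the distribution.

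\subsection{Related Work}

The tension region is due to \cite{PP14a}, and the work closest to ours is
\cite{PP14b}. For independent inputs, Rajakrishnan, Sundara Rajan and
Prabhakaran \cite{RSP16} evaluated the Wyner bound for equality, and noted that
it is not exactly tight for the AND of two bits. In \cite{PP16}, Wyner tension
for independent inputs is identified with pseudo-information complexity, which
is shown to subsume the relaxed partition bound of \cite{KLLRX12}. The general
comparison with tension is left there for future work. Matveev and
Romashchenko \cite{MR26} study the support function of a closely related
region, including its behaviour under conditioning and on expander graphs. We
know of no earlier published bounds relating tension to discrepancy for
correlated inputs. Communication complexity under distributions of bounded
mutual information was studied in \cite{JZ09,BGK15}.

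Several of our tools are borrowed. The update step in
Section~\ref{sec:lower} is that of Arimoto and Blahut \cite{Ari72,Bla72}, and
the rejection sampling follows \cite{Bra12,BW12,KLLRX12}. Obtaining small
discrepancy from weights that annihilate low-degree polynomials is the idea of
Sherstov's pattern matrix method \cite{She11}. Placing the weights at squares
follows \v{S}palek's dual polynomial for OR \cite{Spa08}. Fourier-analytic
witnesses for the hardness of linear algebra over finite fields appear in
\cite{SW12,SS24}. What we need in addition is a hard distribution that has small
mutual information and is a low-entropy mixture of product distributions.

\section{Preliminaries}
\label{sec:prelims}

\paragraph{Notation.}
Random variables take finitely many values, and logarithms are to base $2$. We
abbreviate $(X,Y)$ to $XY$, and $X-J-Y$ means $I(X;Y|J)=0$. Sums of sets are
Minkowski sums. $\SD$ denotes total variation distance. We use Pinsker's
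inequality in the form $\SD(p,p')\le\sqrt{D(p\|p')}$.

For $Q$ jointly distributed with $(X,Y)$, let $\cost(Q)=I(X;Q|Y)+I(Y;Q|X)$. By
the chain rule,
\begin{align}
\cost(Q)&=2I(XY;Q)-I(X;Q)-I(Y;Q),\label{eq:id1}\\
I(X;Y|Q)&=I(X;Y)+I(XY;Q)-I(X;Q)-I(Y;Q).\label{eq:id2}
\end{align}
Subtracting the second identity from the first gives
\begin{equation}
I(XY;Q)\le\cost(Q)+I(X;Y).\label{eq:id3}
\end{equation}
We also need a standard tail bound, proven in Appendix~\ref{app:basic}.

\begin{lemma}
\label{lem:tail}
Let $(S,Q)$ have distribution $p$, and let $\rho=\frac{p(S,Q)}{p(S)p(Q)}$. For
$\gamma>0$, each of the events $\rho<\gamma$ and $\log\rho>(I(S;Q)+1)/\gamma$
has probability at most $\gamma$.
\end{lemma}

\paragraph{Discrepancy.}
For a bit $Z$ jointly distributed with $(X,Y)$, let
\[
\Disc_{XY}(Z)=\max_R\big|\E[(-1)^Z\one_R(X,Y)]\big|,
\]
where $R$ ranges over rectangles, i.e., products of a set of $x$'s and a set of
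$y$'s. The discrepancy $\Disc_{XY}(f)$ of a function is the case $Z=f(X,Y)$.

\subsection{The Tension Bound}

\begin{definition}
The tension region $\RT(X;Y)$ is the set of $(r_1,r_2,r_3)$ for which some $Q$,
jointly distributed with $(X,Y)$, satisfies $I(X;Q|Y)\le r_1$,
$I(Y;Q|X)\le r_2$ and $I(X;Y|Q)\le r_3$. The tension bound is
\[
\tau_{XY}(Z)=\min\{r_1+r_2:\ r_1,r_2\ge0,\ \
(r_1,r_2,0)+\RT(X;Y)\subseteq\RT(XZ;YZ)\}.
\]
\end{definition}

The feasible pairs $(r_1,r_2)$ form the region $\mathfrak{R}$ of \cite{PP14b},
where the inclusion is written separately for each value of $r_3$. That paper
also has an adjusted region $\widetilde{\mathfrak{R}}$. For a bit $Z$, the
adjustment increases the bound by at most $2$.

We use three facts from \cite{PP14a}. The tension region is closed and convex.
The alphabet of $Q$ can be bounded in terms of those of $X$ and $Y$. The region
tensorizes: $\RT(X_1X_2;Y_1Y_2)=\RT(X_1;Y_1)+\RT(X_2;Y_2)$ when $(X_1,Y_1)$ is
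independent of $(X_2,Y_2)$. The following consequences of the definition are
verified in Appendix~\ref{app:basic}.

\begin{lemma}
\label{lem:basic}
\begin{enumerate}
\item[(a)] For any $C$, $\RT(XC;YC)=\sum_c\Pr[C=c]\cdot\RT(X;Y|C=c)$, where the
regions on the right are those of the conditional distributions.
\item[(b)] If $X-J-Y$ and $J$ determines $C$, then
$(H(J),H(J),0)+\mathbb{R}_+^3\subseteq\RT(XC;YC)$. In particular,
$\tau_{XY}(C)\le2H(J)$.
\item[(c)] Let $Z$ be a bit. For every $Q_0$ jointly distributed with $(X,Y)$,
there is a $Q$, jointly distributed with $(X,Y,Z)$ and determining $Z$, with
\[
I(X;Y|Q)\le I(X;Y|Q_0),\qquad\cost(Q)\le\cost(Q_0)+\tau_{XY}(Z)+2.
\]
\end{enumerate}
\end{lemma}

\section{Tension vs.\ Communication Complexity}
\label{sec:lower}

We begin with the lower-bound, which follows from a simulation theorem.

\begin{theorem}
\label{thm:protocol}
Let $Z$ be a bit, $\tau=\tau_{XY}(Z)$, $k=I(X;Y)$ and $\gamma\in(0,1)$. There is
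a public-coin protocol that communicates at most
\[
2^{12(\tau+2)(k+1)/\gamma^2}
\]
bits, and whose output $Z'$ satisfies $\SD(XYZ,XYZ')\le15\sqrt\gamma$.
\end{theorem}

\begin{proof}
Let $\kappa=(\tau+2)/\gamma>2$ and $\beta=1-1/\kappa$. Define
\begin{align*}
F(Q)&=\cost(Q)+(\kappa-2)I(X;Y|Q),\\
\Psi(Q)&=I(XY;Q)-\beta\big(I(X;Q)+I(Y;Q)\big).
\end{align*}
By \eqref{eq:id1} and \eqref{eq:id2}, $F(Q)=\kappa\Psi(Q)+(\kappa-2)k$. Let
$Q_0$ minimize $F$; it exists by the bound on the alphabet. Let $Q$ be given by
Lemma~\ref{lem:basic}(c). Then $F(Q)\le F(Q_0)+\gamma\kappa$, so
\begin{equation}
\label{eq:nearopt}
\Psi(Q)\le\Psi(Q')+\gamma\qquad\text{for every }Q'.
\end{equation}
Comparison with a constant random variable gives $F(Q_0)\le(\kappa-2)k$. Hence,
by \eqref{eq:id3},
\begin{equation}
\label{eq:smallinfo}
I(XY;Q)\le F(Q)+k\le\kappa(k+1).
\end{equation}

First we show that the conditional distribution of $Q$ nearly factors. Write
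$p$ for the distribution of $(X,Y,Q)$, and $z_q$ for the value of $Z$ when
$Q=q$. Let $a_q(x)=p(x|q)/p(x)$ and $b_q(y)=p(y|q)/p(y)$. Generate $Q'$ from
$(X,Y)$ according to
\[
p'(q|x,y)=\frac{p(q)\,a_q(x)^\beta\,b_q(y)^\beta}{N(x,y)}.
\]
The normalizing factor $N$ is positive on the support of $(X,Y)$. By the
non-negativity of relative entropy,
\[
I(XY;Q')\le\E\log\frac{p'(Q'|X,Y)}{p(Q')},\qquad
I(X;Q')\ge\E\log a_{Q'}(X),\qquad I(Y;Q')\ge\E\log b_{Q'}(Y).
\]
Therefore $\Psi(Q')\le-\E\log N(X,Y)$. On the other hand,
\[
\Psi(Q)=\E\log\frac{p(Q|X,Y)}{p(Q)\,a_Q(X)^\beta\,b_Q(Y)^\beta}
=D(XYQ\,\|\,XYQ')-\E\log N(X,Y).
\]
By \eqref{eq:nearopt} this divergence is at most $\gamma$, and so
\begin{equation}
\label{eq:close}
\SD(XYQ,XYQ')\le\sqrt\gamma.
\end{equation}

Now we describe the protocol. Let $\log B=2\kappa(k+1)/\gamma$, and note that
$B\ge2/\gamma$. The public coins give $r=\lceil2B^3/\gamma^3\rceil$ independent
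samples from $p(q)$. Alice accepts a sample $q$ with probability
$a_q(x)^\beta/B$ if $a_q(x)\le B$, and rejects it otherwise. Bob does the same
with $b_q(y)$. All these decisions use independent coins. Alice sends her $r$
decisions. Bob replies with $z_q$ for the first sample that both accepted, or
with $0$ if there is none. The communication is $r+1\le B^6$ bits, as required.

To bound the error, call $(x,y,q)$ \emph{typical} if $a_q(x)$ and $b_q(y)$ lie
in $[\gamma,B]$ and $p(q|x,y)\le B\,p(q)$. By Lemma~\ref{lem:tail} and
\eqref{eq:smallinfo}, each of these five inequalities fails with probability at
most $\gamma$ under $p$. So, outside a set of inputs of probability at most
$10\gamma$, the typical $q$ carry at least half of $p(\cdot|x,y)$. On such an
input, a sample is accepted by both parties with probability at least
\[
\sum_{q\text{ typical}}p(q)\frac{\gamma^2}{B^2}
\ge\sum_{q\text{ typical}}p(q|x,y)\frac{\gamma^2}{B^3}\ge\frac{\gamma^2}{2B^3}.
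\]
Overall, no sample is accepted by both with probability at most
$10\gamma+e^{-1/\gamma}\le11\gamma$.

Given $(x,y)$, and given that a sample is selected, its distribution is
$p'(\cdot|x,y)$ conditioned on $a_q(x),b_q(y)\le B$. The conditioning changes
the distribution by the mass it removes. On average over the inputs, this mass
is at most $2\gamma+\sqrt\gamma$, by \eqref{eq:close}. Using \eqref{eq:close}
once more, the total error is at most $13\gamma+2\sqrt\gamma\le15\sqrt\gamma$.
\end{proof}

\begin{corol}
\label{cor:lower}
If $L\ge1+\log\frac1\eps$, then every $(\eps,L,k)$-instance satisfies
\[
\tau_{XY}(Z)\ge\frac{\eps^4}{10^7}\cdot\frac{\log(L-\log\frac1\eps)}{k+1}-2.
\]
\end{corol}

\begin{proof}
Apply Theorem~\ref{thm:protocol} with $\gamma=(\eps/30)^2$. The output equals
$f(X,Y)$ with probability at least $\frac12+\frac\eps2$, and this remains true
for some fixing of all the coins. If the protocol uses $c$ bits, it then
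partitions the inputs into at most $2^c$ rectangles, each with a fixed output.
Hence $\eps\le2^c2^{-L}$, that is, $c\ge L-\log\frac1\eps$. Finally,
$12\cdot30^4<10^7$.
\end{proof}

\paragraph{Remark:}
Corollary~\ref{cor:lower} is false for the Wyner gap, even with $k=1$ and no
error. Let $(X,Y)$ be uniform over the pairs in $\F_4^n\times\F_4^n$ with
$\Tr\langle X,Y\rangle=0$, where $\Tr$ is the trace to $\F_2$. Let
$Z=f(X,Y)=\Tr(\omega\langle X,Y\rangle)$ for some $\omega\in\F_4\setminus\F_2$.
The support contains at least half of all pairs, so $H(XY)\ge4n-1$ and
$I(X;Y)\le1$. For $\lambda\ne0$, Lindsey's lemma bounds the absolute value of
the sum of $(-1)^{\Tr(\lambda\langle x,y\rangle)}$ over a rectangle $R$ by
$2^n\sqrt{|R|}$. Taking $\lambda=\omega$ and $\lambda=\omega+1$ gives
$\Disc_{XY}(f)\le2^{1-n}$. Taking $\lambda=1$ shows that a rectangle inside the
support has at most $4^n$ points. Thus $X-Q-Y$ implies $H(XY|Q)\le2n$, and so
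$\Twyn(X;Y)\ge2n-2$. The choice $Q=XZ$ gives $\Twyn(XZ;YZ)\le2n$. The Wyner gap
is therefore at most $2$, for every $n$.

\section{Planted Inputs}
\label{sec:planted}

Both of our examples have the following form. Let $\cG$ be a finite vector space
over $\F_2$. We jointly draw a subspace $\Gamma$ of $\cG$, a label $W$ and a
type $T$. Given these, we draw $X$ uniformly from $\cG$ and, independently, $M$
uniformly from $\Gamma$. We set $Y=X+M$. Let $\Gamma^\perp$ denote the set of
characters of $\cG$ that are identically $1$ on $\Gamma$.

\begin{lemma}
\label{lem:planted}
\begin{enumerate}
\item[(a)] Let $\phi_t$ be the density of $M$ given $T=t$, relative to the
uniform distribution on $\cG$. Then $I(X;Y)\le\E\log\phi_T(M)$.
\item[(b)] Let $J=(W,\Gamma,X+\Gamma)$. Then $X-J-Y$, and
$H(J)=H(W,\Gamma)+\E\log(|\cG|/|\Gamma|)$.
\item[(c)] For every real function $g$ and every rectangle $R$,
\[
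\big|\E[g(W)\one_R(X,Y)]\big|\le
\max_\chi\big|\E[g(W)\one(\chi\in\Gamma^\perp)]\big|.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Since $X$ is uniform and independent of $M$, we have $I(X;Y)=\log|\cG|-H(M)$.
This is at most $\log|\cG|-H(M|T)=\E\log\phi_T(M)$, which proves (a). Given $J$,
the inputs are independent uniform elements of the coset $X+\Gamma$. Given
$(W,\Gamma)$, this coset is uniform. This proves (b). For (c), let
$R=A\times B$. Fourier expansion gives
\[
\E[g(W)\one_A(X)\one_B(X+M)]
=\sum_\chi\widehat{\one_A}(\chi)\widehat{\one_B}(\chi)\,\E[g(W)\chi(M)].
\]
Now $\E[\chi(M)|W,\Gamma]=\one(\chi\in\Gamma^\perp)$. Also
$\sum_\chi|\widehat{\one_A}(\chi)\widehat{\one_B}(\chi)|\le1$, by
Cauchy--Schwarz and Parseval.
\end{proof}

Part (c) bounds the discrepancy of a random bit. The next lemma, proven in
Appendix~\ref{app:proofs}, converts such a bit into a function.

\begin{lemma}
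\label{lem:function}
Suppose $\Disc_{XY}(Z)\le\Delta$, where $\Delta>0$. Let $Z^\circ$ be a copy of
$Z$ that is conditionally independent of it given $(X,Y)$. Then, after appending
independent uniform random variables to the two inputs, there is a boolean
function $f$ of the new inputs with discrepancy at most $2\Delta$ and
\[
\Pr[f\ne Z]\le\Pr[Z^\circ\ne Z]+\Delta.
\]
The mutual information of the inputs and the tension bound are unchanged.
\end{lemma}

Note that if some function of $(X,Y)$ predicts $Z$ with error $\eta$, then
$\Pr[Z^\circ\ne Z]\le2\eta$.

\section{Discrepancy vs.\ Tension for Correlated Inputs}
\label{sec:sparse}

In this section we show that Corollary~\ref{cor:lower} has the right dependence
on both $L$ and $k$.

\begin{theorem}
\label{thm:sparse}
There are absolute constants $k_0,c_0>0$ such that the following hold for all
$L\ge2$, with absolute implied constants.
\begin{enumerate}
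\item[(a)] For every $k\ge k_0$, there is a $(\frac12-2^{-k/8},L,k)$-instance
with $\tau_{XY}(Z)=O\big(1+\frac{\log L}k\big)$.
\item[(b)] For every $k\in(0,1]$, there is a $(c_0k,L,k)$-instance with
$\tau_{XY}(Z)=O(\log L)$.
\end{enumerate}
\end{theorem}

The main step is to hide an $m$-bit label from all rectangles, while the inputs
together nearly determine it.

\begin{lemma}
\label{lem:label}
For all integers $m,d\ge1$ there are random variables $X,Y,J$ and
$W\in\{0,1\}^m$ such that:
\begin{enumerate}
\item[(i)] for all $w,w'$ and every rectangle $R$,
\[
\big|\Pr[W=w,(X,Y)\in R]-\Pr[W=w',(X,Y)\in R]\big|\le2^{-m-d-1};
\]
\item[(ii)] some function of $(X,Y)$ predicts $W$ with error at most
$9\cdot2^{-m}$;
\item[(iii)] $I(X;Y)\le2m+O(1)$;
\item[(iv)] $X-J-Y$, $J$ determines $W$, and $H(J)=O(m+\log d)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Lambda=4^md$ and $n=2\Lambda d^2$. Let $s$ be the power of $2$ with
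$2\cdot4^mn\le s<4\cdot4^mn$. We use the following weights, which are
constructed in Appendix~\ref{app:proofs}.

\begin{claim}
\label{clm:weights}
There are real numbers $c_t$, for
$t\in\{1\}\cup\{\Lambda j^2:1\le j\le d\}$, such that $c_1=1$,
$\sum_{t>1}t|c_t|\le4/\Lambda$, and $\sum_tc_tP(t)=0$ for every polynomial $P$
of degree at most $d+1$ that is divisible by $t^2$.
\end{claim}

Let $u_1=0$, and $u_t=|c_t|$ for $t>1$. Draw $T$ and $V,W\in\{0,1\}^m$ according
to
\[
\Pr[T=t,V=v,W=w]=\frac{u_t+c_t\one(v=w)}{2^mA},\qquad
\text{where } A=\sum_t(2^mu_t+c_t)\ge1.
\]
Given $T=1$, the label $W$ is uniform and equals $V$. For $t>1$ we have
$\Pr[T=t]\le2^{m+1}|c_t|$, and hence
\begin{equation}
\label{eq:rare}
\E[T\cdot\one(T>1)]\le\frac{2^{m+3}}{\Lambda}=\frac8{2^md}.
\end{equation}

The inputs are strings over the alphabet $\F_2^{\log s}$, with positions indexed
by $\{1,2\}\times\{0,1\}^m\times[n]$. Thus there are two \emph{halves}, each
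made of $2^m$ \emph{blocks} of $n$ positions. Draw $V_1\in\{0,1\}^m$ uniformly
and independently of $(T,V,W)$, and put $V_2=V_1\oplus V$. Independently for
$h=1,2$, draw a uniform set of $T$ positions in block $V_h$ of half $h$. Let $K$
be the union of these two sets, and let $\Gamma$ consist of the strings that
vanish on $K$. Define $X,Y,M,J$ as in Section~\ref{sec:planted}.

\smallskip
(i) A character lies in $\Gamma^\perp$ exactly when the set $S$ of positions on
which it depends is contained in $K$. Fix $S$, and let
$\pi_t(v)=\Pr[S\subseteq K|T=t,V=v]$. The terms involving $u_t$ cancel in the
following difference:
\begin{equation}
\label{eq:coefficient}
\Pr[W=w,S\subseteq K]-\Pr[W=w',S\subseteq K]
=\frac1{2^mA}\sum_tc_t\big(\pi_t(w)-\pi_t(w')\big).
\end{equation}
If $S$ misses one half, then $\pi_t(v)$ does not depend on $v$, because each
$V_h$ is uniform given $(T,V)$. If $S$ meets two blocks of the same half, then
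$\pi_t(v)=0$. In both cases \eqref{eq:coefficient} vanishes. Otherwise, for each
$h$, the set $S$ has $r_h\ge1$ positions in half $h$, all in one block $v_h$.
Then
\[
\pi_t(v)=2^{-m}\,\one(v_1\oplus v_2=v)\prod_{h=1}^2\,\prod_{i=0}^{r_h-1}
\frac{t-i}{n-i}.
\]
This is a polynomial in $t$ of degree at most $|S|$, and it is divisible by
$t^2$. So \eqref{eq:coefficient} vanishes if $|S|\le d+1$. If $|S|\ge d+2$, then
$0\le\pi_t(v)\le2^{-d-2}$, since $t\le n/2$. As $\sum_t|c_t|\le2$, the absolute
value of \eqref{eq:coefficient} is at most $2^{-m-d-1}$. Now apply
Lemma~\ref{lem:planted}(c).

\smallskip
(ii) If $T=1$ and $M$ has no zero symbol outside $K$, then $M=X+Y$ determines
$K$, and hence $V=W$. The expected number of zeros outside $K$ is at most
$2^{m+1}n/s\le2^{-m}$. By \eqref{eq:rare}, $\Pr[T>1]\le8\cdot2^{-m}$.

\smallskip
(iii) Given $T=1$, the two planted positions are independent and uniform in
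their halves. So if $M$ has $z_h$ zeros in half $h$, then
$\phi_1(M)=\prod_{h}\frac{sz_h}{2^mn}$. Since $\E[z_h|T=1]\le2$, Jensen's
inequality gives $\E[\log\phi_1(M)|T=1]\le2m+6$. For $t>1$ we use
$\phi_t\le s^{2t}$. By Lemma~\ref{lem:planted}(a), \eqref{eq:rare} and
$\log s\le4m+3+3\log d$,
\[
I(X;Y)\le2m+6+\frac{16\log s}{2^md}=2m+O(1).
\]

\smallskip
(iv) By \eqref{eq:rare}, $\E T\le5$. Also $H(T)\le\E T$, as for any random
positive integer. Lemma~\ref{lem:planted}(b) gives
\[
H(J)\le m+H(T)+2\,\E T\cdot\big(\log(2^mn)+\log s\big)=O(m+\log d).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Take $X,Y,J,W$ from Lemma~\ref{lem:label}, with $d=\lceil L\rceil+m$ and with
$m$ to be chosen. Let $\bi$ be uniform in $[m]$ and independent of them. Define
\[
C=(\bi,W_{<\bi}),\qquad X'=(X,C),\qquad Y'=(Y,C),\qquad Z=W_{\bi}.
\]

First we bound the tension. For $0\le i\le m$, let
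$\RT_i=\RT(XW_{\le i};YW_{\le i})$. Conditioning on $\bi$ by
Lemma~\ref{lem:basic}(a), we get
\[
\RT(X';Y')=\frac1m\sum_{i=0}^{m-1}\RT_i,\qquad
\RT(X'Z;Y'Z)=\frac1m\sum_{i=1}^{m}\RT_i.
\]
The two sums share all their terms except $\RT_0$ and $\RT_m$. By
Lemma~\ref{lem:basic}(b), $(H(J),H(J),0)+\RT_0\subseteq\RT_m$. Therefore
\begin{equation}
\label{eq:telescope}
\tau_{X'Y'}(Z)\le\frac{2H(J)}m=O\Big(1+\frac{\log L}m\Big).
\end{equation}

Next, since $H(C)\le2m$,
\[
I(X';Y')=H(C)+I(X;Y|C)\le2H(C)+I(X;Y)\le6m+O(1).
\]

For each value $(i,w_{<i})$ of $C$, a rectangle $R$ for $(X',Y')$ restricts to a
rectangle $R_{i,w_{<i}}$ for $(X,Y)$. Thus
\[
\E[(-1)^Z\one_R(X',Y')]
=\frac1m\sum_{i=1}^m\sum_w(-1)^{w_i}\Pr[W=w,(X,Y)\in R_{i,w_{<i}}].
\]
In the inner sum, pair the strings that differ only in bit $i$. By property (i),
each of the $2^{m-1}$ pairs contributes at most $2^{-m-d-1}$ in absolute value.
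Hence $\Disc_{X'Y'}(Z)\le2^{-d-2}$. By property (ii),
$\Pr[Z^\circ\ne Z]\le18\cdot2^{-m}$.

For (a), Lemma~\ref{lem:function} now gives a function with discrepancy at most
$2^{-L}$ that differs from $Z$ with probability at most $19\cdot2^{-m}$. Take
$m=\lfloor k/7\rfloor$. If $k_0$ is large enough, the mutual information is at
most $k$ and the error is at most $2^{-k/8}$. The tension bound is given by
\eqref{eq:telescope}.

For (b), we dilute the example with independent inputs, much as in
\cite{BGK15}. Take $m=7$, so that $I(X';Y')\le k_1$ for an absolute constant
$k_1\ge1$. Let $E$ be an independent bit that equals $1$ with probability
$\theta=k/k_1$. If $E=1$, let $(\tilde X,\tilde Z)=(X',Z)$. If $E=0$, let
$\tilde X$ be a fresh copy of $X'$, and let $\tilde Z$ be a fresh uniform bit.
Alice gets $(E,\tilde X)$ and Bob gets $Y'$. Their mutual information is
$\theta I(X';Y')\le k$, and $\tilde Z$ has discrepancy at most
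$\theta2^{-d-2}$. Lemma~\ref{lem:function} gives a function with discrepancy at
most $2^{-L}$ and error at most
\[
\frac{1-\theta}2+\frac{19\,\theta}{128}\le\frac12-\frac\theta4.
\]
Let $\tilde J$ consist of $E$, $\tilde Z$ and, when $E=1$, the pair $(J,\bi)$.
The inputs are independent given $\tilde J$, and $H(\tilde J)=O(\log L)$.
Lemma~\ref{lem:basic}(b) completes the proof, with $c_0=1/(4k_1)$.
\end{proof}

\begin{corol}
\label{cor:main}
For every $\eps\in(0,\frac12)$ there is a $k_0(\eps)$ such that, for all $L\ge2$
and $k\ge k_0(\eps)$,
\[
1+\tau^*_\eps(L,k)=\Theta\Big(1+\frac{\log L}k\Big),
\]
where the implied constants depend only on $\eps$.
\end{corol}

\begin{proof}
Choose $k_0(\eps)\ge\max\{k_0,1\}$ with $2^{-k_0(\eps)/8}\le\frac12-\eps$. The
upper-bound is Theorem~\ref{thm:sparse}(a). If $L\ge2+2\log\frac1\eps$, then
$L-\log\frac1\eps\ge\sqrt L$, and the lower-bound follows from
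Corollary~\ref{cor:lower} and $\tau^*_\eps\ge0$. For smaller $L$, it follows
from $\tau^*_\eps\ge0$ alone.
\end{proof}

\paragraph{Remark:}
For $k_0\le k\le\log L$, these instances have $(\tau+2)(k+1)=O(\log L)$, while
approximating $Z$ to a small constant accuracy takes $\Omega(L)$ bits. So, for
small fixed $\gamma$, the exponent in Theorem~\ref{thm:protocol} is optimal up
to a constant factor.

\section{Discrepancy vs.\ Tension for Nearly Independent Inputs}
\label{sec:near}

We now locate the point at which the linear bound fails. First we show that the
discrepancy theorem of \cite{PP14b} tolerates exponentially small mutual
information.

\begin{theorem}
\label{thm:robust}
Every $(\eps,L,k)$-instance satisfies
\[
\tau_{XY}(Z)\ge\frac\eps8\log\frac{\eps}{2^{-L}+2\sqrt k}-4.
\]
\end{theorem}

\begin{proof}
We may assume that $\sqrt k\le\eps/4$, since otherwise the right side is
negative. Let $\tau=\tau_{XY}(Z)$, and apply Lemma~\ref{lem:basic}(c) with a
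constant $Q_0$. We get a $Q$ determining $Z$, with $I(X;Y|Q)\le k$ and, by
\eqref{eq:id3}, $I(XY;Q)\le\tau+3$. Define $p,z_q,a_q,b_q$ as in the proof of
Theorem~\ref{thm:protocol}. Let $\log B=4(\tau+4)/\eps$, and
\[
g(x,y,q)=(-1)^{f(x,y)+z_q}\,\one(a_q(x)\le B)\,\one(b_q(y)\le B).
\]
By Lemma~\ref{lem:tail}, $\E_p\,g\ge2\eps-\eps/2$. The distribution
$\tilde p(x,y,q)=p(q)p(x)p(y)a_q(x)b_q(y)$ satisfies
$D(p\|\tilde p)=I(X;Y|Q)\le k$. Hence
$\E_{\tilde p}\,g\ge3\eps/2-2\sqrt k\ge\eps$.

By Pinsker's inequality again, $f$ has discrepancy at most $2^{-L}+2\sqrt k$
under the product distribution $p(x)p(y)$. For each $q$, the truncations of
$a_q/B$ and $b_q/B$ take values in $[0,1]$, so they are averages of indicator
functions. Therefore $\eps\le\E_{\tilde p}\,g\le B^2(2^{-L}+2\sqrt k)$, which is
the claimed bound.
\end{proof}

\begin{theorem}
\label{thm:linear}
For all $\delta\in(0,\frac14]$ and $L\ge\log\frac1\delta$, there is a
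$(\frac12-\delta,L,\delta)$-instance with
\[
\tau_{XY}(Z)=O\big(\sqrt{L\log(1/\delta)}\big),
\]
where the implied constant is absolute.
\end{theorem}

\begin{proof}
Let $q\ge4$ be a power of $2$ and $d\ge1$ an integer, both to be chosen, and let
$n=2d$. Define positive numbers $e_0,\dots,e_d$ by
\[
\prod_{i=0}^{d-1}(1-q^{-i}u)=\sum_{t=0}^d(-1)^te_tu^t.
\]
The left side vanishes at $u=1,q,\dots,q^{d-1}$. Hence
\begin{equation}
\label{eq:qweights}
\sum_{t=0}^d(-1)^te_tP(q^t)=0\qquad\text{for every polynomial $P$ of degree
less than $d$.}
\end{equation}
Also $e_1\ge1$, and
$e_t\le\prod_{j=0}^{t-1}\sum_{i\ge j}q^{-i}\le2^tq^{-t(t-1)/2}$. Draw
$T\in\{1,\dots,d\}$ with $\Pr[T=t]$ proportional to $e_t$. Then
\begin{equation}
\label{eq:qrare}
\E[T^2\cdot\one(T>1)]=O(1/q).
\end{equation}

For $c\in\F_q$, let $H_c$ be the hyperplane
$\{(v_0,\dots,v_n)\in\F_q^{n+1}:v_1=cv_0\}$. Draw $c$ uniformly and
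independently of $T$, and then a uniform $T$-dimensional subspace $K$ of $H_c$.
Let $\cG=\F_q^{n\times(n+1)}$, and let $\Gamma$ consist of the matrices whose
kernel contains $K$. The label is the bit $Z=\Tr(c)+T\bmod2$. Define $X,Y,M,J$
as in Section~\ref{sec:planted}.

First we bound the discrepancy. Each character has the form
$M\mapsto(-1)^{\Tr\langle A,M\rangle}$ for a matrix $A\in\cG$. It lies in
$\Gamma^\perp$ exactly when the row space $S$ of $A$ is contained in $K$. Let
$r=\dim S$. If $r>d$, this never happens. For $r\le d$,
\[
\Pr[S\subseteq K\,|\,c,T=t]=\one(S\subseteq H_c)\,P_r(q^t),\qquad
\text{where }P_r(u)=\prod_{i=0}^{r-1}\frac{u-q^i}{q^n-q^i}.
\]
Consequently,
\[
\E[(-1)^Z\one(S\subseteq K)]
=\E\big[(-1)^{\Tr(c)}\one(S\subseteq H_c)\big]\cdot\E\big[(-1)^TP_r(q^T)\big].
\]
For $r=0$ the first factor vanishes. For $1\le r<d$ the second factor vanishes,
by \eqref{eq:qweights} and $P_r(1)=0$. For $r=d$ only $T=d$ contributes, and
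$P_d(q^d)\le q^{(d-n)d}=q^{-d^2}$. By Lemma~\ref{lem:planted}(c),
$\Disc_{XY}(Z)\le q^{-d^2}$.

Next we show that the inputs nearly determine $Z$. Let $\nu=\dim\ker M$. Given
$K$ of dimension $t$, the matrix $M$ induces a uniform linear map from
$\F_q^{n+1}/K$, which has dimension at most $n$, to $\F_q^n$. The kernel of this
map has expected size at most $2$. Since $q^j-1\ge j(q-1)$ for integers
$j\ge0$,
\begin{equation}
\label{eq:nullity}
\E[\nu-t\,|\,T=t]\le\frac1{q-1}.
\end{equation}
Call $M$ \emph{regular} if its kernel is spanned by a single vector $v$ with
$v_0\ne0$. In that case $T=1$ and $c=v_1/v_0$, so $M$ determines $Z$. Given
$T=1$, the line $K$ lies in $\{v_0=0\}$ with probability at most $1/q$. So by
\eqref{eq:nullity}, given $T=1$, the matrix $M$ is irregular with probability at
most $2/(q-1)$. Together with \eqref{eq:qrare}, this shows that $Z$ can be
predicted with error $O(1/q)$.

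Now we bound the mutual information. For a fixed matrix $M$,
$\phi_t(M)=q^{nt}\Pr[K\subseteq\ker M|T=t]$. The kernel has at most $q^{t\nu}$
subspaces of dimension $t$, and each equals $K$ with probability at most
$q^{-t(n-t)}$. Hence $\phi_t(M)\le q^{t(\nu+t)}$. For regular $M$ we have the
better bound
\[
\phi_1(M)=q^n\cdot\frac1q\cdot\frac{q-1}{q^n-1}\le1.
\]
Using \eqref{eq:nullity}, we obtain
\begin{align*}
\E[\log\phi_1(M)|T=1]
&\le\big(2\Pr[M\text{ irregular}\,|\,T=1]+\E[\nu-1|T=1]\big)\log q
\le\frac{5\log q}{q-1},\\
\E[\log\phi_t(M)|T=t]&\le t(2t+1)\log q\qquad\text{for }t>1.
\end{align*}
By Lemma~\ref{lem:planted}(a) and \eqref{eq:qrare}, $I(X;Y)=O((\log q)/q)$.

Finally, by Lemma~\ref{lem:planted}(b),
$H(J)\le1+H(T)+\E T\cdot(2n+1)\log q=O(d\log q)$. So
$\tau_{XY}(Z)=O(d\log q)$, by Lemma~\ref{lem:basic}(b).

Let $q$ be the least power of $2$ above $C_0/\delta^2$, for a large absolute
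constant $C_0$. Then $I(X;Y)\le\delta$ and $\Pr[Z^\circ\ne Z]\le\delta/2$. Let
$d=\lceil\sqrt{(L+1)/\log q}\,\rceil$, so that
$q^{-d^2}\le2^{-L-1}\le\delta/2$. Lemma~\ref{lem:function} gives the required
instance, and $d\log q=O(\sqrt{L\log(1/\delta)})$.
\end{proof}

\begin{corol}
\label{cor:threshold}
Fix $\eps\in(0,\frac12)$ and a function $k(L)\ge0$. As $L\to\infty$, we have
$\tau^*_\eps(L,k(L))=\Omega(L)$ if and only if $k(L)\le2^{-\Omega(L)}$.
\end{corol}

\begin{proof}
Sufficiency follows from Theorem~\ref{thm:robust}. If the condition fails, then
along some sequence of values $L\to\infty$, the number
$\delta=\min\{k(L),\frac14,\frac12-\eps\}$ is positive and satisfies
$\log\frac1\delta=o(L)$. Along this sequence, Theorem~\ref{thm:linear} gives
$\tau^*_\eps(L,k(L))=o(L)$.
\end{proof}

\appendix

\section{Proofs of Lemma~\ref{lem:tail} and Lemma~\ref{lem:basic}}
\label{app:basic}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
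We have $\Pr[\rho<\gamma]=\sum_{s,q}p(s)p(q)\,\rho\,\one(\rho<\gamma)\le\gamma$.
In the same way, the negative part of $\log\rho$ has expectation at most $1$,
because $\rho\log\frac1\rho\le1$ on $[0,1]$. So the positive part has
expectation at most $I(S;Q)+1$, and Markov's inequality applies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
For any $Q$ and $C$,
\[
I(XC;Q|YC)=I(X;Q|YC),\quad I(YC;Q|XC)=I(Y;Q|XC),\quad I(XC;YC|Q)\ge I(X;Y|QC).
\]
Replacing $Q$ by $QC$ leaves the three right sides unchanged, and turns the
inequality into an equality. Thus $\RT(XC;YC)$ is the upward closure of the set
of triples
\begin{equation}
\label{eq:triples}
\big(I(X;Q|YC),\ I(Y;Q|XC),\ I(X;Y|QC)\big).
\end{equation}
Each entry is an average over the values of $C$, and $Q$ can be chosen
separately for each value. This proves (a).

For (b), take $Q=J$ in \eqref{eq:triples}. The bound on $\tau_{XY}(C)$ follows
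because $\RT(X;Y)\subseteq\mathbb{R}_+^3$.

For (c), let $(r_1,r_2)$ attain $\tau_{XY}(Z)$. Shifting the triple of $Q_0$ by
$(r_1,r_2,0)$ gives a point of $\RT(XZ;YZ)$. By \eqref{eq:triples}, there is a
$\tilde Q$ with
\[
I(X;\tilde Q|YZ)+I(Y;\tilde Q|XZ)\le\cost(Q_0)+\tau_{XY}(Z),\qquad
I(X;Y|\tilde QZ)\le I(X;Y|Q_0).
\]
Take $Q=\tilde QZ$. Since $Z$ is a bit, $I(X;Q|Y)\le1+I(X;\tilde Q|YZ)$, and
likewise with $X$ and $Y$ exchanged.
\end{proof}

\section{Proofs of Lemma~\ref{lem:function} and Claim~\ref{clm:weights}}
\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:function}]
Let $U_1,U_2$ be uniform on $[N]$, independent of each other and of $(X,Y,Z)$.
The new inputs are $XU_1$ and $YU_2$, and their mutual information is $I(X;Y)$.
Since $\RT(U_1;U_2)=\mathbb{R}_+^3$, tensorization shows that neither
$\RT(X;Y)$ nor $\RT(XZ;YZ)$ changes when $U_1$ and $U_2$ are appended.

Draw each value $f((x,u_1),(y,u_2))$ independently from the distribution of $Z$
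given $(X,Y)=(x,y)$, and set $f=0$ outside the support. For a rectangle $R$ of
the new inputs, consider the sum
\[
\sum_{((x,u_1),(y,u_2))\in R}\frac{p(x,y)}{N^2}\,(-1)^{f((x,u_1),(y,u_2))}.
\]
For each fixed $(u_1,u_2)$, the section of $R$ is a rectangle of the old inputs.
So the mean of this sum has absolute value at most $\Delta$. Its terms are
independent, and the squares of their ranges add up to at most $4/N^2$. By
Hoeffding's inequality, it deviates from its mean by more than $\Delta$ with
probability at most $2e^{-\Delta^2N^2/2}$. The same tail bound applies to the
error $\Pr[f\ne Z]$, whose mean is $\Pr[Z^\circ\ne Z]$. If the old alphabets are
$\mathcal X$ and $\mathcal Y$, there are at most
$2^{N(|\mathcal X|+|\mathcal Y|)}$ rectangles. For large $N$, a union bound
shows that some $f$ avoids all these deviations.
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:weights}]
Let $t_j=\Lambda j^2$ for $1\le j\le d$, and note that $t_j\ge4$. By Lagrange
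interpolation, every polynomial $P_0$ of degree less than $d$ satisfies
\[
P_0(1)=\sum_{j=1}^d\ell_jP_0(t_j),\qquad\text{where }
\ell_j=\prod_{i\ne j}\frac{t_i-1}{t_i-t_j}.
\]
Set $c_1=1$ and $c_{t_j}=-\ell_j/t_j^2$. Then $\sum_tc_t\,t^2P_0(t)=0$ for all
such $P_0$, which is the required identity. Moreover,
\[
|\ell_j|\le\prod_{i\ne j}\frac{i^2}{|i-j|\,(i+j)}
=\frac{2\,(d!)^2}{(d-j)!\,(d+j)!}\le2.
\]
Hence $\sum_{t>1}t|c_t|\le\frac2\Lambda\sum_{j\ge1}j^{-2}\le\frac4\Lambda$.
\end{proof}

\end{document}
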